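\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Fourier formula for the optimal rate, up to logarithms, in the strong invariance principle for convex M-estimators of location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\hat m_n$ be the M-estimator of a location parameter $m$ with nondecreasing score $\varphi$, based on i.i.d.\ observations with a Lipschitz density. We assume that the criterion function has positive curvature at $m$, and that either $\varphi$ is bounded, or $\varphi$ grows at most polynomially and the observations have an exponential moment. For every such score we determine, up to powers of $\log n$, the smallest error with which $k(\hat m_k-m)$, $k\le n$, can be approximated by a Wiener process. The error is an explicit functional of the Fourier transform of a weighted version of $d\varphi$. This yields a necessary and sufficient condition for a Koml\'os--Major--Tusn\'ady approximation with polylogarithmic error. If the density is positive at $m$, the $L_p$-estimator meets the condition if and only if $p\ge 11/10$, whereas linearization requires $p\ge3/2$. H\"older continuity of order $\alpha$ of the score guarantees the condition if and only if $\alpha\ge\sqrt5-2$.
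\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent real random variables with distribution function $F$. A nondecreasing and right-continuous \emph{score} $\varphi:\R\to\R$ generates the convex function $v(u)=\int_0^u\varphi(s)\,ds$ and the criterion functions
\[
M(t):=\E[v(t-X_1)-v(-X_1)],\qquad M_n(t):=\frac1n\sum_{i=1}^n\big(v(t-X_i)-v(-X_i)\big).
\]
The smallest minimizer $\hat m_n$ of $M_n$ is the \emph{convex M-estimator of location} of Huber (1964) \cite{Huber}. Means, quantiles and $L_p$-estimators are of this form. Throughout the paper we assume the following.
\begin{itemize}
\item[(A1)] $F$ has a density $f$ which is Lipschitz continuous on $\R$.
\item[(A2)] Either $\varphi$ is bounded, or $\varphi$ has at most polynomial growth and $\E e^{c|X_1|}<\infty$ for some $c>0$.
\item[(A3)] The point $m$ satisfies $\E\varphi(m-X_1)=0$ and $H:=\int f(m-u)\,d\varphi(u)>0$.
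\end{itemize}
Then $m$ is the unique minimizer of $M$, $H=M''(m)$, and $\sigma^2:=H^{-2}\E\varphi(m-X_1)^2$ is positive and finite.

Ferger (2023) \cite{Ferger} shows that the whole tail $(\hat m_k)_{k\ge n}$ obeys exponential inequalities of the kind known for a single sample mean. He deduces complete and quick convergence, and he conjectures that the normalized suprema $\sup_{k\ge n}|\hat m_k-m|$ converge in distribution, also under nonstandard normalizations. For the normalization $\sqrt n$, limit theorems for these suprema and for last exit times are due to Stute (1983) \cite{Stute} and Hjort and Fenstad (1992) \cite{HF}. All these results compare the sequence $k(\hat m_k-m)$ with a random walk. The most precise form of such a comparison is a strong invariance principle, which bounds
\[
D_n(W):=\max_{1\le k\le n}\big|k(\hat m_k-m)-\sigma W(k)\big|
\]
for a suitable standard Wiener process $W$.

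For the sample mean Koml\'os, Major and Tusn\'ady (1975) \cite{KMT} obtain $D_n(W)=O(\log n)$ almost surely (a.s.). For other estimators the usual procedure is to linearize and to apply this theorem to the linear term. The error is then the remainder of the linearization, which Niemiro (1992) \cite{Niemiro} studies for general convex criteria. On our scale, and up to logarithms, the remainder has order $n^{1/4}$ for quantiles by Bahadur (1966) \cite{Bahadur} and Kiefer (1967) \cite{Kiefer}. It has order $n^{(3-2p)/4}$ for $L_p$-estimators with $p<3/2$, see Arcones (1996) \cite{Arcones}. Cs\"org\H{o} and R\'ev\'esz (1978) \cite{CR} approximate the quantile process by a Kiefer process in this way. Deheuvels (1997) \cite{Deheuvels} proves that the exponent $1/4$ cannot be improved if the approximation has to be uniform in the level of the quantile. For one fixed estimator, however, nothing forces $W$ to follow the linear term.

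In this paper we find the best possible order of $D_n(W)$, up to logarithmic factors, for each pair $(\varphi,f)$ satisfying (A1)--(A3). Consider the finite measure
\[
\nu(du):=\sqrt{f(m-u)}\,d\varphi(u)
\]
and its Fourier transform $\hat\nu(\lambda)=\int e^{i\lambda u}\nu(du)$. Put
\begin{equation}\label{rho}
A_{n,j}:=\frac1{\sqrt n}\int_{j\sqrt n}^{(j+1)\sqrt n}|\hat\nu(\lambda)|^2d\lambda,\qquad
\rho_n^2:=1+\sum_{j\ge1}\min\Big\{A_{n,j}^2,\ \frac{\sqrt n}{j^2}A_{n,j}\Big\},
\end{equation}
and $\rho_n^*:=\max_{k\le n}\rho_k$. Since the $A_{n,j}$ are bounded, $\rho_n^*=O(n^{1/8})$. We construct a Wiener process with $D_n(W)=O(\rho_n^*\log^Cn)$ a.s. We also show that every Wiener process satisfies $1+D_n(W)\ge\rho_n^*\log^{-C}n$ with probability tending to one.

In particular, a polylogarithmic error is attainable if and only if $\rho_n$ grows at most polylogarithmically. This can happen although the remainder of the linearization grows like a power of $n$. For the $L_p$-estimator with $p=11/10$ and $f(m)>0$ the remainder has order $n^{1/5}$, while $\rho_n$ is bounded.

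\begin{remark}
The following heuristic explains (\ref{rho}). The remainder is a random field evaluated along the path of the estimator. Its $j$-th frequency band has variance of order $\sqrt nA_{n,j}/j^2$. If $A_{n,j}>\sqrt n/j^2$, the band can be recognized from the time which the path spends at different places, and a coupling has to pay for all of it. Otherwise the band is hidden in the fluctuations of Brownian motion, and only the fraction $j^2A_{n,j}/\sqrt n$ of its variance counts. The same weights occur in Wiener's linear filter.
\end{remark}

The rest of the paper is arranged as follows. Section 2 replaces the estimating equation by a Gaussian one. Section 3 contains the main estimate, which shows that a hidden field changes the law of a Brownian path only to second order. The upper bound is proved in section 4 and the lower bound in section 5. In section 6 we draw conclusions and evaluate $\rho_n$ for $L_p$-estimators, H\"older continuous scores and scores with jumps.

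\section{A Gaussian estimating equation}

In sections 2--5 we take $m=0$ and $H=1$. This is achieved by shifting the observations and multiplying $\varphi$ by a constant, which changes $\rho_n$ only by a bounded factor. With $S_k(t):=\sum_{i\le k}\varphi(t-X_i)$ we have the switching relation
\begin{equation}\label{switch}
\{\hat m_k\le t\}=\{S_k(t)\ge0\},
\end{equation}
which is also the starting point of \cite{Ferger}.

Positive constants $c,C$ may change from line to line. We write $a\lesssim b$ if $a\le C(\log n)^Cb$. An event is \emph{negligible} if its probability is $O(n^{-r})$ for every $r$. The probability space is extended whenever this is needed to realize a coupling, see Theorem 6.10 in Kallenberg \cite{Kallenberg}. We often use the following standard consequence of chaining.
\begin{itemize}
\item[(G)] Consider a continuous centred Gaussian field on a box of fixed dimension with sides at most $n^C$. Suppose that its variances are at most $s^2$ and that its increments over distance $r$ have $L_2$-norm at most $n^Cr^{1/2}$. Then its maximal absolute value is $\lesssim s+n^{-10}$ outside a negligible event. By hypercontractivity the same holds for a field in the second Wiener chaos.
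\end{itemize}
Let $\Delta_k:=k^{-1/2}\log k$, and fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$.

\begin{proposition}\label{model}
There are a standard Wiener process $W_0$ and an independent centred Gaussian field $G$ on $[0,\infty)\times\R$ with
\begin{equation}\label{cov}
\E\,G(k,t)G(k',t')=\frac{k\wedge k'}{2\pi}\int(e^{i\lambda t}-1)(e^{-i\lambda t'}-1)\frac{|\hat\nu(\lambda)|^2}{\lambda^2}\,d\lambda
\end{equation}
such that a.s.
\[
\sup_{|t|\le\Delta_k}\big|S_k(t)-kt-G(k,t)+\sigma W_0(k)\big|=O(\log^Ck).
\]
\end{proposition}

\begin{proof}
Let $F_k$ be the empirical distribution function. By Theorem 4 of \cite{KMT} there is a centred Gaussian field $K$ with covariance $(k\wedge k')(F(x\wedge x')-F(x)F(x'))$ such that
\begin{equation}\label{kmt}
\sup_x|kF_k(x)-kF(x)-K(k,x)|=O(\log^2k)\quad\text{a.s.}
\end{equation}
We may represent it as $K(k,x)=\int(1_{\{y\le x\}}-F(x))\sqrt{f(y)}\,V(k,dy)$, where $V(k,dy)$ is the mass of $(0,k]\times dy$ under a white noise. By (A3),
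\[
S_k(t)=\int\big(kF_k(t-u)-kF(-u)\big)\,d\varphi(u).
\]
Consider
\[
e_k(x,t):=kF_k(x+t)-kF(x)-kf(x)t-K(k,x)-\sqrt{f(x)}\int_x^{x+t}V(k,dy).
\]
It is the sum of the error in (\ref{kmt}) at $x+t$, a Taylor remainder $O(kt^2)$, and the Gaussian term
\[
\int_x^{x+t}\big(\sqrt{f(y)}-\sqrt{f(x)}\big)V(k,dy)-\big(F(x+t)-F(x)\big)\int\sqrt{f(y)}\,V(k,dy).
\]
Since $\sqrt f$ is H\"older continuous of order $1/2$, the supremum of this term over $|t|\le\Delta_k$ has $L_p$-norm at most $C\sqrt p\log k$, for every $x$ and $p\ge2$. If $\varphi$ is bounded, Minkowski's inequality with $p$ of order $\log k$ and the Borel--Cantelli lemma give
\begin{equation}\label{ek}
\int\sup_{|t|\le\Delta_k}|e_k(-u,t)|\,d\varphi(u)=O(\log^Ck)\quad\text{a.s.}
\end{equation}
In the second case of (A2) the same argument covers $|u|\le\log^2k$. Here the Lipschitz density satisfies $f(x)\le Ce^{-c|x|}$, and so $\E\sup_{|t|\le\Delta_k}|e_k(x,t)|\le Cke^{-c|x|}$. The integrals over $|u|>\log^2k$ therefore have summable expectations, and (\ref{ek}) holds again.

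Thus $S_k(t)=kt+Z(k)+G_0(k,t)+O(\log^Ck)$, where
\[
Z(k)=\int\varphi(-y)\sqrt{f(y)}\,V(k,dy),\qquad G_0(k,t)=\int\!\!\int_{-u}^{t-u}V(k,dy)\,\nu(du).
\]
The process $W_0:=-Z/\sigma$ is a standard Wiener process, and $G_0$ has covariance (\ref{cov}) by Plancherel's identity. As $\varphi(-y)\sqrt{f(y)}$ is bounded, $b(t):=\sigma^{-2}\E\,G_0(1,t)Z(1)=O(|t|)$. Let $Z'$ be an independent copy of $Z$ and put
\[
G(k,t):=G_0(k,t)-b(t)Z(k)+b(t)Z'(k).
\]
Then $G$ has the law of $G_0$ and is independent of $Z$. On $|t|\le\Delta_k$ it differs from $G_0$ by $O(\log^2k)$ a.s.
\end{proof}

Given $n$, we call $\{j\sqrt n\le|\lambda|<(j+1)\sqrt n\}$ the $j$-th \emph{band}, $j\ge0$. Restricting the integral in (\ref{cov}) to a set $\mathcal J$ of bands defines a \emph{component} $G_{\mathcal J}$ of $G$. Complementary components are independent and add up to $G$. For finite $\mathcal J$ the derivative of $x\mapsto G_{\mathcal J}(1,x/\sqrt n)$ is stationary. Its spectral measure is a restriction of a measure $\mu$ which gives $\{j\le|\omega|<j+1\}$ the mass
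\begin{equation}\label{mu}
\mu_j=\frac{A_{n,j}}{\pi\sqrt n}\le Cn^{-1/2}.
\end{equation}
For every $\mathcal J$ we read off from (\ref{cov}) that
\begin{equation}\label{var}
\operatorname{Var}\big(G_{\mathcal J}(1,x/\sqrt n)-G_{\mathcal J}(1,z/\sqrt n)\big)\le\min\Big\{Cn^{-1/2}|x-z|,\ 4\sum_{j\in\mathcal J}\frac{\mu_j}{j^2}\Big\}.
\end{equation}

\section{Second order effect of a random field}

In this section $n$ is a power of $4$, $N=n^4$ and $u_l=l/N$. Let $B=(B_1,\ldots,B_N)$ be a centred Gaussian random walk with $B_0=0$ and step variance $\sigma^2/N$. Put
\[
\|y\|:=\max_{1\le l\le N}\frac{|y_l|}{u_l},\qquad\tau(u):=\min\{1/u,4\}-1,\quad0\le u\le1.
\]
The function $\tau$ is Lipschitz continuous and $\tau(1)=0$. The next lemma bounds an expression with two derivatives of a test function by means of its first derivative only. The proof combines Gaussian integration by parts, as used in the Malliavin--Stein method \cite{NP}, with a dyadic decomposition of the path as in \cite{KMT}.

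\begin{lemma}\label{main}
Assume the following.
\begin{itemize}
\item[(i)] $\Theta_0=\mathrm{id},\Theta_1,\ldots,\Theta_N$ are smooth functions on $\R$ with $1/2\le\Theta_l'\le2$ and $|\Theta_l-\Theta_{l'}|\le4|u_l-u_{l'}|^{1/2}$.
\item[(ii)] $g(u,x)$ is a centred Gaussian field, independent of $B$, smooth in $x$ and zero for $|x|\ge2\log n$. Its covariance is $\tau(u\vee u')Q(x,z)$, where $\int|\partial_x\partial_zQ(x,z)|^2dx\le\varepsilon^2$ for all $z$.
\item[(iii)] $\Phi:\R^N\to\R$ has bounded continuous derivatives of first and second order, and $|D\Phi(x)y|\le\|y\|$ whenever $y_N=0$.
\end{itemize}
Then the vector field $P$ with coordinates $P_l(x):=u_l\,g(u_l,\Theta_l(x_l))$ satisfies
\[
\Big|\E\big[D^2\Phi(P,P)+2D\Phi\,DP\,P\big]\Big|\lesssim\varepsilon,
\]
where all functions are evaluated at $B$.
\end{lemma}

\begin{proof}
By (ii), the symmetry of $Q$ and the Cauchy--Schwarz inequality,
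\begin{equation}\label{Q}
|Q|+|\partial_xQ|\lesssim\varepsilon,\qquad\|\partial_xQ(\cdot,z)-\partial_xQ(\cdot,z')\|_{L_2}\le\varepsilon|z-z'|.
\end{equation}
Moreover, $Q$ and $\partial_xQ$ are H\"older continuous of order $1/2$ in $z$ with constant $\lesssim\varepsilon$.

Note that $P_N=0$ and set $P_0=0$. For $a=1,2,4,\ldots,N$ let $P^a$ be the linear interpolation of those $P_l$ whose index is a multiple of $a$. Then $P^1=P$ and $P^N=0$. With $P^{a,\pm}:=P^a\pm P^{2a}$ we have
\[
D^2\Phi(P,P)=\sum_{a<N}D^2\Phi(P^{a,-},P^{a,+}).
\]
Gaussian integration by parts reads $\E[Dh\,U]=\E[h\,\mathcal D(U)]$ for a function $h$ and a vector field $U$, with a linear operator $\mathcal D$. If $\delta_a^2:=\sigma^2a/N$, then
\begin{equation}\label{div}
\mathcal D(P^a)=\sum_{l=a,2a,\ldots,N}\Big(\frac{(B_l-B_{l-a})(P_l-P_{l-a})}{\delta_a^2}-\partial_lP_l\Big).
\end{equation}
The choice $h=D\Phi\,P^{a,-}$ gives
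\[
\E\,D^2\Phi(P^{a,-},P^{a,+})=\E\,D\Phi\big(P^{a,-}\,\mathcal D(P^{a,+})-DP^{a,-}P^{a,+}\big).
\]
Let $\E_g$ denote integration over $g$ alone. It commutes with $D\Phi(B)$, and all vectors to which $D\Phi$ is applied have last coordinate zero. After division by $u_l$, the $l$-th coordinates of $DP\,P$ and $DP^{a,-}P^{a,+}$ are combinations of products $\partial_xg(u,x)g(u',z)$ whose coefficients have bounded absolute sum. By (\ref{Q}) the $\E_g$-expectations of these two vectors have norm $\lesssim\varepsilon$. There are $O(\log n)$ values of $a$, so it remains to prove
\begin{equation}\label{goal}
\E\,\big\|\E_g[P^{a,-}\mathcal D(P^b)]\big\|\lesssim\varepsilon,\qquad b\in\{a,2a\}.
\end{equation}

Write $\delta=\delta_b$ and $\theta_l=\Theta_l(B_l)$. The vector in (\ref{goal}) is piecewise linear and vanishes at the multiples of $2a$. Hence its norm is attained at an odd multiple $l$ of $a$. There $P^{a,-}_l/u_l$ is a convex combination of the two differences $g(u_l,\theta_l)-g(u_{l\pm a},\theta_{l\pm a})$. Let $\mathcal B$ be the event that all increments of $B$ over at most $b$ steps are bounded by $\delta\log^2n$. On $\mathcal B$ the corresponding increments of $(\theta_l)$ are at most $r:=C\delta\log^2n$. The complement of $\mathcal B$ has probability at most $Ce^{-c\log^4n}$. All quantities below are at most $\varepsilon n^C(1+\max_l|B_l|)$, so this complement contributes $O(\varepsilon)$ to their $L_p$-norms for $p\le C\log n$.

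We therefore study, for deterministic $u',u'',z',z''$ with $|u'-u''|=a/N$ and $|z'-z''|\le2r$, the variable
\[
L:=\E_g\big[(g(u',z')-g(u'',z''))\,\mathcal D(P^b)\big].
\]
The covariance of $g(u',z')-g(u'',z'')$ with $u\,g(u,x)$ equals
\[
u\tau(u\vee u')\big(Q(x,z')-Q(x,z'')\big)+u\big(\tau(u\vee u')-\tau(u\vee u'')\big)Q(x,z'').
\]
Each of these two terms has the form $\beta(u)\psi(x)$, where $\beta$ and its Lipschitz constant are bounded and, by (\ref{Q}),
\begin{equation}\label{bp}
\|\psi\|_\infty+\|\psi'\|_\infty\lesssim\varepsilon,\qquad\|\beta\|_\infty\|\psi'\|_{L_2}\lesssim\delta\varepsilon.
\end{equation}
By (\ref{div}) the contribution of such a term to $L$ is the sum, over the multiples $l$ of $b$, of
\[
d_l:=\frac{B_l-B_{l-b}}{\delta^2}\big(\beta(u_l)\psi(\theta_l)-\beta(u_{l-b})\psi(\theta_{l-b})\big)-\beta(u_l)\psi'(\theta_l)\Theta_l'(B_l).
\]
These are martingale differences, by integration by parts in $B_l-B_{l-b}$. On $\mathcal B$ the Cauchy--Schwarz inequality gives
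\[
d_l^2\lesssim w(\theta_l)+\delta^2\varepsilon^2,\qquad w(y):=\|\beta\|_\infty^2\Big(\psi'(y)^2+\frac1\delta\int_{y-r}^{y+r}\psi'(x)^2dx\Big).
\]
By (\ref{bp}) we have $\sup w\lesssim\varepsilon^2$ and $\int w\lesssim\delta^2\varepsilon^2$. Given $B_1,\ldots,B_l$, the density of $\theta_{l+ib}$ is at most $C/(\delta\sqrt i)$, and there are at most $\sigma^2/\delta^2$ steps. Consequently
\[
\E\Big[\sum_{i\ge0}w(\theta_{l+ib})\,\Big|\,B_1,\ldots,B_l\Big]\le\sup w+C\delta^{-2}\int w=:\bar w\lesssim\varepsilon^2.
\]
Expanding the power and conditioning successively, as in the lemma of Khas'minskii \cite{Khas}, we get $\E(\sum_lw(\theta_l))^i\le i!\,\bar w^i$ for all $i\in\mathbb N$. Burkholder's inequality now yields $\|L\|_{L_p}\lesssim\varepsilon$ for $p=2\lceil\log n\rceil$.

It follows that the maximum of $|L|$ over $n^C$ choices of $(u',u'',z',z'')$ has expectation $\lesssim\varepsilon$. Only $z',z''\in[-2\log n,2\log n]$ matter. By the H\"older continuity noted after (\ref{Q}), a grid of mesh $n^{-C}$ extends the bound to the supremum over all such $z',z''$ with $|z'-z''|\le r$. On $\mathcal B$ we may thus insert $z'=\theta_l$ and $z''=\theta_{l\pm a}$, and (\ref{goal}) follows.
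\end{proof}

\section{The upper bound}

\begin{theorem}\label{upper}
Assume (A1)--(A3). There are a constant $C$ and, on an extension of the probability space, a standard Wiener process $W$ such that
\[
D_n(W)=O(\rho_n^*\log^Cn)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: visible and hidden bands.} For $n=4^q$ consider the block field $G(k\wedge4n,t)-G(k\wedge n,t)$. These fields are independent. We call the band $j$ \emph{hidden} if $j=0$, or if $1\le j\le n$ and $A_{n,j}\le\sqrt n/j^2$. The other bands are \emph{visible}. By (\ref{mu}) and (\ref{var}) the visible component of the block field has variance at most $C\rho_n^2$. By (G) it is $\lesssim\rho_n$ for all $k$ and $|t|\le1$, outside a negligible event.

Multiply the hidden component by $\chi(t/\Delta_n)$. This does not change it for $k\ge n\ge16$ and $|t|\le\Delta_k$. Write the product as $\sqrt n\,g(n/k,\sqrt nt)$. Then $g(u,\cdot)=0$ for $u\ge1$, and for $u,u'\le1$ the covariance of $g$ is $\tau(u\vee u')Q(x,z)$, where
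\[
Q(x,z)=\chi\Big(\frac x{\log n}\Big)\chi\Big(\frac z{\log n}\Big)\int_0^x\!\!\int_0^z\gamma(x'-z')\,dz'dx',\qquad\gamma(x)=\int_{\rm hidden}e^{i\omega x}\mu(d\omega).
\]
The indicator of $[-4\log n,4\log n]$ has a nonnegative majorant whose Fourier transform is $O(\log n)$ and is supported in $[-1,1]$, for instance a scaled Fej\'er kernel. Integrating $|\gamma|^2$ against it we find
\[
\int_{|x|\le4\log n}|\gamma(x)|^2dx\lesssim\sum_{j\ \rm hidden}\mu_j^2\le C\rho_n^2/n.
\]
Thus $g$ satisfies condition (ii) of Lemma \ref{main} with
\begin{equation}\label{eps}
\varepsilon\lesssim\rho_n/\sqrt n.
\end{equation}
Furthermore $\sum_{j\ \rm hidden}\mu_j\le C\sum_{j\ge0}\min\{n^{-1/2},j^{-2}\}\le Cn^{-1/4}$. Together with (\ref{var}) this gives
\begin{equation}\label{gvar}
\operatorname{Var}\partial_xg(u,x)\lesssim n^{-1/4},\qquad\operatorname{Var}(g(u,x)-g(u',x))\lesssim n^{-1/2}|u-u'|.
\end{equation}

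\emph{Step 2: stopping.} Independently for each block, let $(g_s)_{0\le s\le1}$ be a Brownian motion with values in the space of such fields, with $g_0=0$ and $g_1=g$. Stop it at time $1$ or, if this is earlier, at its first exit from the closed convex set of fields with
\begin{equation}\label{good}
|\partial_xg|\le n^{-1/10},\qquad|g(u,x)-g(u',x)|\le n^{-1/10}\big(|u-u'|^{1/2}+n^{-2}\big)\quad\forall\,u,u',x.
\end{equation}
Let $\bar g$ be the value at the stopping time and $R^q(k,t):=\sqrt n\,\bar g(n/k,\sqrt nt)$. By (\ref{gvar}) and (G) the event $\bar g\ne g$ is negligible. So a.s.\ the stopping affects only finitely many blocks, each by a bounded function.

Fix a large $q_0$. By (\ref{good}), $\sum_{q\ge q_0}|\partial_tR^q(k,t)|\le k/4$ for all real $k>0$. For $q\ge q_0$ we can therefore define $Y^q(k)$ as the unique solution $y$ of
\[
y+\sum_{q'\ge q}R^{q'}(k,y/k)=\sigma W_0(k).
\]
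Note that $Y^q(k)=\sigma W_0(k)$ for $k\le4^q$. By Proposition \ref{model}, Step 1 and the Borel--Cantelli lemma, a.s.
\[
S_k(t)=kt+\sum_{q\ge q_0}R^q(k,t)-\sigma W_0(k)+O(\rho_k^*\log^Ck)
\]
uniformly in $|t|\le\Delta_k$. Since $Y^{q_0}(k)=\sigma W_0(k)+O(k^{2/5})=o(k\Delta_k)$, relation (\ref{switch}) implies
\begin{equation}\label{mY}
k\hat m_k=Y^{q_0}(k)+O(\rho_k^*\log^Ck)\quad\text{a.s.}
\end{equation}

Let $(w_k)$ be positive and nondecreasing and let $T\in\mathbb N$. Let $\Lambda$ be a function of $(y(k))_{1\le k\le T}$ with bounded derivatives of all positive orders and with $|\Lambda(y)-\Lambda(y')|\le\max_{k\le T}|y(k)-y'(k)|/w_k$. In the next two steps we prove that, for $n=4^q$ and uniformly in $(w_k)$, $T$ and $\Lambda$,
\begin{equation}\label{stage}
|\E\Lambda(Y^q)-\E\Lambda(Y^{q+1})|\lesssim\rho_n/w_n.
\end{equation}

\emph{Step 3: inversion and discretization of time.} Put $u=n/k$ and
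\[
B(u):=\frac{\sigma\sqrt n}kW_0(k),\qquad\theta(u):=\frac{\sqrt n}kY^q(k),\qquad h(u,x):=\frac{\sqrt n}k\sum_{q'>q}R^{q'}(k,x/\sqrt n).
\]
Then $B$ is a Wiener process with variance $\sigma^2$, and
\begin{equation}\label{theta}
\theta(u)+h(u,\theta(u))+u\,\bar g(u,\theta(u))=B(u).
\end{equation}
The block $n'=4^{q'}$ with stopped field $\bar g'$ contributes $\sqrt{n/n'}\,\tilde u\,\bar g'(\tilde u,x\sqrt{n'/n})$ to $h(u,x)$, where $\tilde u=un'/n$. We sum (\ref{good}) over the blocks and recall that $q_0$ is large. For every $g$ which satisfies (\ref{good}) and vanishes at $u=1$, the function $h(u,x)+ug(u,x)$ then has the following properties. It vanishes at $u=0$, its $x$-derivative is at most $1/4$ in absolute value, and its increments in $u\in[0,1]$ are at most $|u-u'|^{1/2}+n^{-2}$.

Take $N$ and $u_l$ as in section 3, and write $B_l=B(u_l)$ and $k_l=n/u_l$. For $y\in\R^N$ let $Iy$ be the polygon through $(0,0)$ and the points $(k_l,\sqrt n\,y_l/u_l)$, continued as a constant beyond $k_1$. The process $\zeta:=\sigma W_0-I((B_l)_l)$ consists of Brownian bridges and of the increments after $k_1$, so it is independent of $(B_l)_l$. Let $\Xi_k$ be the inverse of $y\mapsto y+\sum_{q'>q}R^{q'}(k,y/k)$. It has Lipschitz constant at most $2$, and
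\[
Y^{q+1}(k)=\Xi_k(\sigma W_0(k)),\qquad Y^q(k)=\Xi_k\big(\sigma W_0(k)-\sqrt n\,\bar g(u,\theta(u))\big).
\]
In the last formula we replace $k\mapsto\sqrt n\,\bar g(u,\theta(u))$ by the polygon with the same values at the $k_l$. By (\ref{good}) and (\ref{theta}) the error is at most $C\sqrt n\,(n^{-2}+\omega)$ for all $k$, where $\omega$ is the modulus of continuity of $B$ on $[0,1]$ at distance $n^{-4}$. This bound has expectation $O(1)$.

From now on we condition on $\zeta$ and on the blocks $q'>q$. Define
\[
\tilde\Lambda(x):=\Lambda\Big(\big(\Xi_k(\zeta(k)+Iy(k))\big)_{k\le T}\Big),\qquad\text{where }y_l=x_l+h(u_l,x_l).
\]
A change of $x$ which keeps $x_N$ fixed does not alter $Iy$ on $[0,n]$. Therefore
\begin{equation}\label{lip}
|D\tilde\Lambda(x)z|\le C\frac{\sqrt n}{w_n}\|z\|\quad\text{whenever }z_N=0.
\end{equation}
For a field $g$ with $\sup|\partial_xg|<1/4$ let $\theta_l[g]$ solve $x+h(u_l,x)+u_lg(u_l,x)=B_l$. Let $\Psi(g)$ be the expectation of $\tilde\Lambda(\theta[g])$ over $(B_l)_l$. We have shown that
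\[
\E\Lambda(Y^{q+1})=\E\Psi(0),\qquad\E\Lambda(Y^q)=\E\Psi(\bar g)+O(1/w_n).
\]

\emph{Step 4: It\^o's formula.} The functional $\Psi$ depends only on $(g(u_l,\cdot))_{l\le N}$, which we regard as an element of the Sobolev space $H^5(\R)^N$. On its convex domain it is three times differentiable, with derivatives bounded on bounded sets, and its first derivative is bounded. It\^o's formula in Hilbert space \cite{DZ} shows that $\E\Psi(\bar g)-\Psi(0)$ is the expected integral, up to the stopping time, of
\[
\tfrac12\,\E'\,\frac{d^2}{dr^2}\Psi(g_s+rg')\Big|_{r=0}.
\]
Here $g'$ is an independent copy of $g_1$ and $\E'$ integrates over $g'$.

Let $\Theta_l$ be the inverse of $x\mapsto x+h(u_l,x)+u_lg_s(u_l,x)$. By Step 3 these maps satisfy condition (i) of Lemma \ref{main} up to the stopping time. Form $P$ from $\Theta$ and $g'$ as in that lemma. Then $\theta_l[g_s+rg']=\Theta_l(x_l)$, where $x=x(r)$ solves $x+rP(x)=(B_l)_l$. At $r=0$ we have $\dot x=-P$ and $\ddot x=2DP\,P$. With $\Phi:=\tilde\Lambda\circ\Theta$ the last display is thus equal to
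\[
\tfrac12\,\E\big[D^2\Phi(P,P)+2D\Phi\,DP\,P\big].
\]
By Lemma \ref{main}, (\ref{eps}) and (\ref{lip}) its absolute value is $\lesssim\rho_n/w_n$. This proves (\ref{stage}).

\emph{Step 5: the coupling.} Choose $w_k=\rho_k^*\log^{C_0}(ek)$ with $C_0$ so large that the bounds in (\ref{stage}) are $O(q^{-2})$. Summation over $q$ gives $|\E\Lambda(Y^{q_0})-\E\Lambda(\sigma W_0)|\le C$. By mollification this holds for all $\Lambda$ with the stated Lipschitz property. The Kantorovich--Rubinstein duality \cite{Villani} provides, for each $T$, a coupling of $Y^{q_0}$ and a Wiener process $W$ with
\[
\E\max_{k\le T}\frac{|Y^{q_0}(k)-\sigma W(k)|}{w_k}\le C.
\]
The couplings of two fixed laws on $\R^{\mathbb N}$ form a weakly compact set. A limit point as $T\to\infty$ satisfies the same inequality with the supremum over all $k\in\mathbb N$. We realize it on an extension of our probability space and fill in $W$ between the integers by Brownian bridges. Together with (\ref{mY}) this proves the theorem.
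\end{proof}

\section{The lower bound}

\begin{theorem}\label{lower}
Assume (A1)--(A3). There is a constant $C$ such that
\[
\lim_{n\to\infty}\ \inf_W\ \PP\big(1+D_n(W)\ge\rho_n^*\log^{-C}n\big)=1.
\]
The infimum runs over all standard Wiener processes on all extensions of the probability space.
\end{theorem}

The proof separates the two paths by a spatially weighted quadratic variation. Statistics of this type are familiar from the estimation of diffusion coefficients, see Florens-Zmirou \cite{FZ}. Our weight is a component of the field $G$ itself.

\begin{proof}
It suffices to prove the assertion with $\rho_n$ in place of $\rho_n^*$. Indeed, let $\rho_n^*=\rho_{n'}$ with $n'\le n$. Then $D_n\ge D_{n'}$, and $n'\to\infty$ along those $n$ for which $\rho_n^*>\log^Cn$. For the other $n$ there is nothing to prove. In the same way we may assume that $\rho_n\ge\log^{2a+2}n$, where $a\ge3$ is a large constant to be chosen. The powers of $\log n$ hidden in $\lesssim$ below do not depend on $a$.

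\emph{Step 1: choice of the bands.} The terms in (\ref{rho}) with $j>n$ or $A_{n,j}<1/n$ have bounded sum. The others fall into $O(\log^2n)$ classes of the form $\mathcal J=\{j:J\le j<2J,\ \bar\mu\le\mu_j<2\bar\mu\}$. For one of these classes $\kappa:=\sum_{j\in\mathcal J}\mu_j$ satisfies $\kappa\min\{\bar\mu,J^{-2}\}\ge c\rho_n^2/(n\log^2n)$. Put
\[
\delta:=\min\{\sqrt{\bar\mu},1/J\}\log^{-a}n,\qquad\eta:=n^{-1/4}\delta^{-1/2}.
\]
For large $n$,
\begin{equation}\label{size}
\sqrt\kappa\,\delta\ge c\rho_nn^{-1/2}\log^{-a-1}n\ge n^{-1/2}\log^an.
\end{equation}
Since $\bar\mu\le\kappa$ and $n^{-1/4}$ is the geometric mean of $\delta$ and $\eta^2$, it follows that
\begin{equation}\label{small}
\max\{\delta,\ \eta^2,\ n^{-1/4}\}\le\sqrt\kappa\,\log^{-a}n.
\end{equation}
By (\ref{mu}) we also have $\kappa\le CJn^{-1/2}\le C\eta^2$. Hence $\eta\le C\log^{-a}n$ and $J\le1/\delta\le C\sqrt n\log^{-2a}n$.

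\emph{Step 2: the two paths.} Let $\tilde G$ be the component of $G$ with bands $j\le\sqrt n\log^{-4}n$. These include $\mathcal J$. For $1\le u\le2$ put
\[
\Gamma(u,x):=\frac u{\sqrt n}\tilde G\Big(\frac nu,\frac x{\sqrt n}\Big),\qquad B(u):=\frac{\sigma u}{\sqrt n}W_0\Big(\frac nu\Big),\qquad B^*(u):=\frac{\sigma u}{\sqrt n}W\Big(\frac nu\Big).
\]
By time inversion $\Gamma$ has the law of $\tilde G(u,x/\sqrt n)$, and $B,B^*$ are Wiener processes with variance $\sigma^2$. The process $B$ is independent of $\Gamma$, while $B^*$ may depend on both in any way.

We work on the window $|x|\le\log^2n$. By (\ref{mu}), (\ref{var}) and (G), outside a negligible event, $|\Gamma|\le1$ and $|\partial_x\Gamma|\le1/2$ on the window, and the omitted bands would change $\Gamma$ by $\lesssim n^{-1/2}$. Let $\theta(u)$ solve $x+\Gamma(u,x)=B(u)$, where for this purpose $\Gamma(u,\cdot)$ is continued as a constant on each side of the window. Put $u_l=1+l\delta^2/\sigma^2$ for $0\le l\le N:=\lfloor\sigma^2/\delta^2\rfloor$, and indicate values at $u_l$ by the index $l$. Proposition \ref{model} and (\ref{switch}) show that, with probability tending to one,
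\begin{equation}\label{e}
e:=\max_l|\theta_l-B_l^*|\lesssim n^{-1/2}(1+D_n(W)).
\end{equation}
Here the rounding of $n/u_l$ to an integer costs $\lesssim n^{-1/2}$.

Let $\psi$ be the $x$-derivative of the component of $\Gamma(1,\cdot)$ with bands $\mathcal J$. Our statistic is
\[
T(z):=\sum_{l<N}\psi(z_l)\big((z_{l+1}-z_l)^2-\delta^2\big).
\]
Let $\phi_\delta$ be the $N(0,\delta^2)$ density and let $\Gamma_\delta(u,\cdot):=\Gamma(u,\cdot)\star\phi_\delta$. Put
\[
\kappa':=\int_{\mathcal J}e^{-\delta^2\omega^2/2}\mu(d\omega)\in[\kappa/2,\kappa],\qquad K_l(x):=\psi(x)\,\partial_x\Gamma_\delta(u_{l+1},x)-\kappa'.
\]
Then $K_l(x)$ is centred, and by Wick's formula, for $x$ in the window,
\[
\operatorname{Var}\int_0^xK_l\le C\int_{\mathcal J}\int\min\{x^2,(\omega+\omega')^{-2}\}\,\mu(d\omega')\mu(d\omega)\lesssim\kappa n^{-1/2}.
\]
By (G), (\ref{mu}) and (\ref{var}) the following bounds hold on the window outside a negligible event:
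\begin{gather}
|\psi|+\delta|\psi'|\lesssim\sqrt\kappa,\qquad|K_l|+\delta|K_l'|\lesssim\sqrt\kappa\,\eta,\qquad\Big|\int_0^xK_l\Big|\lesssim\sqrt\kappa\,n^{-1/4},\label{b1}\\
|\Gamma(u_{l'},x')-\Gamma(u_l,x)|\lesssim\eta\delta\quad\text{if }|l-l'|\le1,\ |x-x'|\le\delta\log n.\label{b2}
\end{gather}
Outside another negligible event $|B_l|,|B_l^*|\le\log n$, and the steps of $(\theta_l)$ and $(B_l^*)$ are $\lesssim\delta$. The first bound in (\ref{b1}) then gives
\begin{equation}\label{Tlip}
|T(\theta)-T(B^*)|\lesssim e\sqrt\kappa/\delta.
\end{equation}

\emph{Step 3: $T(B^*)$ is small.} In $T(B^*)$ we may replace $\psi$ by $\psi_0(x):=\chi(x/\log n)\psi(x)$. Write $\psi_0(x)=\int e^{i\omega x}\hat\psi_0(\omega)d\omega$. The rapid decay of the Fourier transform of $\chi$, applied to each band separately, gives
\[
\int\big(\E|\hat\psi_0(\omega)|^2\big)^{1/2}d\omega\lesssim\sum_{j\in\mathcal J}\sqrt{\mu_j}\le\kappa/\sqrt{\bar\mu}.
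\]
For each $\omega$ the martingale sum $\sum_le^{i\omega B_l^*}((B_{l+1}^*-B_l^*)^2-\delta^2)$ has second absolute moment $2N\delta^4\le2\sigma^2\delta^2$. The Cauchy--Schwarz inequality requires no independence, and so the modified statistic satisfies
\[
\E|T(B^*)|\lesssim\delta\kappa/\sqrt{\bar\mu}\le\kappa\log^{-a}n.
\]
For large $a$ we conclude that $T(B^*)=o_{\PP}(\kappa)$, uniformly in $W$.

\emph{Step 4: $T(\theta)$ is not small.} We condition on a field $\Gamma$ which satisfies the above bounds, and we drop the terms with $|B_l|>\log n$. Given $B_0,\ldots,B_l$, the step $y=\theta_{l+1}-\theta_l$ satisfies
\[
y>r\iff B_{l+1}-B_l>r+\gamma(r),\qquad\gamma(r):=\Gamma(u_{l+1},\theta_l+r)-\Gamma(u_l,\theta_l).
\]
We insert this into $\E y^2=\int_0^\infty2r\,\PP(|y|>r)\,dr$ and expand the normal distribution function to first order in $\gamma(r)$, with remainder $O(\gamma(r)^2/\delta^2)$. The range $|r|>\delta\log n$ contributes $O(n^{-5})$, here and, by (G), in the convolution defining $\partial_x\Gamma_\delta$. By (\ref{b2}) the conditional expectation of $y^2-\delta^2$ is therefore
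\[
-2\int r\gamma(r)\phi_\delta(r)\,dr=-2\delta^2\,\partial_x\Gamma_\delta(u_{l+1},\theta_l),
\]
up to an error $\lesssim\eta^2\delta^2$. The conditional fourth moment of $y$ is $\lesssim\delta^4$. Summing over $l$ we obtain
\begin{equation}\label{Ttheta}
T(\theta)=-2N\delta^2\kappa'-2\delta^2\sum_{l<N}K_l(\theta_l)+r_n,\qquad\|r_n\|_{L_2}\lesssim\sqrt\kappa\,(\eta^2+\delta),
\end{equation}
where $r_n$ consists of the errors just mentioned and a martingale.

It remains to bound the sum in (\ref{Ttheta}). Write its $l$-th term as $\tilde K_l(B_l)$, where $\tilde K_l$ vanishes outside $[-\log n,\log n]$. By the substitution $w=x+\Gamma(u_l,x)$, the integral of $\tilde K_l$ over an interval equals $\int K_l\,dx+\int K_l\,\partial_x\Gamma\,dx$ over an interval in the window. We cut the latter interval into $\lesssim1/\delta$ pieces of length at most $\delta$. Integration by parts, (\ref{b1}) and (\ref{b2}) show that each piece contributes $\lesssim\sqrt\kappa\,\eta^2\delta$ to the second integral. Hence
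\[
\sup_w\Big|\int_{-\infty}^w\tilde K_l\Big|\lesssim d:=\sqrt\kappa\,(n^{-1/4}+\eta^2).
\]
For $l\ne l'$ the mixed second derivative of the density of $(B_l,B_{l'})$ has $L_1$-norm at most $C/|u_l-u_{l'}|$. Integration by parts in both variables gives $|\E\tilde K_l(B_l)\tilde K_{l'}(B_{l'})|\lesssim d^2/(\delta^2|l-l'|)$. With (\ref{b1}) for the diagonal terms,
\[
\E\Big(\delta^2\sum_{l<N}\tilde K_l(B_l)\Big)^2\lesssim d^2+\kappa\delta^2.
\]
By (\ref{small}) the last two terms in (\ref{Ttheta}) thus have $L_2$-norm $\lesssim\kappa\log^{-a}n$. Since $N\delta^2\to\sigma^2$ and $\kappa'\ge\kappa/2$, we get $T(\theta)\le-\sigma^2\kappa+o_{\PP}(\kappa)$ for large $a$.

Steps 3 and 4 and (\ref{Tlip}) show that $\sqrt\kappa\,\delta\lesssim e$ with probability tending to one, uniformly in $W$. In view of (\ref{size}) and (\ref{e}) this is the assertion.
\end{proof}

\section{Conclusions and examples}

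We say that the estimator has the \emph{KMT property} if $D_n(W)=O(\log^Cn)$ a.s.\ for some constant $C$ and some standard Wiener process $W$. Theorems \ref{upper} and \ref{lower} immediately give the following criterion.

\begin{corollary}\label{crit}
Assume (A1)--(A3). The KMT property holds if and only if $\rho_n=O(\log^Cn)$ for some $C$. The infimum of all $\gamma>0$ for which $D_n(W)=O(n^\gamma)$ a.s.\ is attainable equals $\limsup_{n\to\infty}\log\rho_n/\log n$.
\end{corollary}

For the suprema studied in \cite{Ferger} we obtain an almost sure version, with a rate, of the limit theorem in \cite{Stute,HF}.

\begin{corollary}
Assume (A1)--(A3) and $\rho_n=O(n^\gamma)$ with $0\le\gamma\le1/8$. With $W$ from Theorem \ref{upper}, a.s.
\[
\sqrt n\sup_{k\ge n}|\hat m_k-m|=\sigma\sqrt n\sup_{t\ge n}\frac{|W(t)|}t+O(n^{\gamma-1/2}\log^Cn).
\]
For every $n$ the first term on the right has the law of $\sigma\max_{0\le u\le1}|W(u)|$.
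\end{corollary}

\begin{proof}
Divide the bound of Theorem \ref{upper} by $k$. The increments of $W$ on $[k,k+1]$ are $O(\sqrt{\log k})$ a.s., and the law is identified by time inversion.
\end{proof}

\begin{corollary}[$L_p$-estimators]\label{Lp}
Let $\hat m_n$ be the smallest minimizer of $\sum_{i\le n}|t-X_i|^p$, $p\ge1$. Assume (A1), $\E e^{c|X_1|}<\infty$ for some $c>0$, and $f(m)>0$. Then the KMT property holds if and only if $p\ge11/10$. For $1\le p\le11/10$,
\[
\rho_n\asymp n^{(11-10p)/(16-8p)}.
\]
\end{corollary}

\begin{proof}
Suppose first that $A_{n,j}\asymp(j\sqrt n)^{-s}$ for $j\ge1$, where $0\le s\le1/5$. The two terms of the minimum in (\ref{rho}) are comparable at $j=J:=n^{(1+s)/(4-2s)}\le n^{1/3}$, and
\begin{equation}\label{power}
\rho_n^2\asymp1+n^{-s}J^{1-2s}\asymp n^{(1-5s)/(4-2s)}.
\end{equation}
For $p=1$ the measure $\nu$ is a point mass, and (\ref{power}) applies with $s=0$.

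For $p>1$ the density of $\nu$ is proportional to $|u|^{p-2}\sqrt{f(m-u)}$. By Plancherel's identity, the band averages of a square integrable density have sum $O(n^{-1/2})$. This settles $p>3/2$. For $1<p\le3/2$ we subtract $\sqrt{f(m)}\,|u|^{p-2}\chi(u)$, whose Fourier transform is asymptotic to a nonzero multiple of $|\lambda|^{1-p}$. The difference is square integrable, because $\sqrt f$ is Lipschitz continuous near $m$. It changes the upper bound for $\rho_n$ only by a constant factor. If $s:=2(p-1)\le1/5$, it does not affect the order of $A_{n,j}$ for $1\le j\le J$ either. So (\ref{power}) holds with this $s$, which is the stated formula. For $s>1/5$ the sequence $\rho_n$ is bounded, by comparison with $s=1/5$.
\end{proof}

At its singularity the $L_p$-score has the H\"older exponent $p-1$. Corollary \ref{Lp} might therefore suggest $1/10$ as the critical exponent in general. The true threshold is larger.

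\begin{corollary}[H\"older scores]
Let $0<\alpha<1$ and $\gamma(\alpha):=\max\{0,(1-4\alpha-\alpha^2)/8\}$. If (A1)--(A3) hold and $\varphi$ is H\"older continuous of order $\alpha$, then $\rho_n=O(n^{\gamma(\alpha)})$. Conversely, there is such a pair $(\varphi,f)$, with $\varphi$ bounded, for which $\rho_n\ge n^{\gamma(\alpha)}/\log n$ infinitely often. Hence H\"older continuity of order $\alpha$ guarantees the KMT property if and only if $\alpha\ge\sqrt5-2$.
\end{corollary}

\begin{proof}
We have $\nu(I)\le C|I|^\alpha$ for all intervals $I$. A Fej\'er majorant shows that the average of $|\hat\nu|^2$ over any interval of length $L$ is at most $C(\nu\otimes\nu)\{|u-u'|\le1/L\}\le CL^{-\alpha}$. Thus $A_{n,j}\le Cn^{-\alpha/2}$ and $\sum_{J\le j<2J}A_{n,j}\le CJ^{1-\alpha}n^{-\alpha/2}$. These indices contribute at most
\[
CJ^{1-\alpha}n^{-\alpha/2}\min\{n^{-\alpha/2},\sqrt n/J^2\}
\]
to $\rho_n^2$. The sum over dyadic $J$ is dominated by $J\asymp n^{(1+\alpha)/4}$ and is $O(n^{(1-4\alpha-\alpha^2)/4})$.

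For the converse we use measures with arithmetic structure, a device known from Fourier restriction theory \cite{HL}. For large $n$ put $J=\lfloor n^{(1+\alpha)/4}\rfloor$, $N_1=\lfloor n^{\alpha/2}\rfloor$ and $N_2=\lfloor J^\alpha\rfloor$. Let $\nu_n$ be the convolution of the uniform distributions on
\[
\Big\{\frac l{N_1}:0\le l<N_1\Big\},\qquad\Big\{\frac l{N_2\sqrt n}:0\le l<N_2\Big\},\qquad\Big[0,\frac1{J\sqrt n}\Big].
\]
The mass of an interval of length $r$ is at most a constant multiple of
\[
\max\Big\{r,\frac1{N_1}\Big\},\qquad\frac1{N_1}\max\Big\{r\sqrt n,\frac1{N_2}\Big\},\qquad\frac{rJ\sqrt n}{N_1N_2}
\]
in the ranges $r\sqrt n\ge1$, $1/J\le r\sqrt n\le1$ and $r\sqrt n\le1/J$, respectively. Hence $\nu_n(I)\le C|I|^\alpha$ uniformly in $n$.

Consider the bands $j=\lfloor2\pi N_2l\rfloor\le J$ with $l\ge1$. There are at least $cJ^{1-\alpha}$ of them. On each of them the second and third factor of $\hat\nu_n$ are bounded away from zero. The squared modulus of the first factor has period $2\pi N_1\le\sqrt n$ and mean $1/N_1$. So the average of $|\hat\nu_n|^2$ over each of these bands is at least $cn^{-\alpha/2}$.

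Now let $\nu=\sum_i2^{-i}\nu_{n_i}$, where $n_i$ increases very rapidly. For $\sqrt{n_i}\le\lambda\le2n_i$ the later terms contribute $O(1/\lambda)$ to $\hat\nu(\lambda)$, by their first factor. The earlier terms contribute $O(n_{i-1}/\lambda)$, by their third factor. Thus $A_{n_i,j}\ge c4^{-i}n_i^{-\alpha/2}$ on the bands just described, and $\rho_{n_i}\ge c4^{-i}n_i^{\gamma(\alpha)}\ge n_i^{\gamma(\alpha)}/\log n_i$ for large $i$. The measure $\nu$ is carried by $[0,3]$. Take a Lipschitz density $f$ which is a positive constant on $[-3,0]$, and let $d\varphi=\nu/\sqrt{f(0)}$. Finally choose the additive constant in $\varphi$ so that $\E\varphi(-X_1)=0$.
\end{proof}

\begin{example}[\textbf{Jumps}]
Integrating out $\lambda$ in (\ref{rho}) shows, as in Wiener's lemma, that $A_{n,j}\to\sum_u\nu(\{u\})^2$ uniformly in $j$. Hence $\rho_n\asymp n^{1/8}$ if $\varphi$ jumps at a point $u$ with $f(m-u)>0$, as it does for quantiles. For all other scores $\rho_n=o(n^{1/8})$.
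\end{example}

\begin{remark}
We have not determined the optimal power of the logarithm. The location structure enters through the approximation (\ref{kmt}) and the stationary increments of $G$. Our theorems make no statement about general convex criteria or about parameters of higher dimension.
\end{remark}

\end{document}
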